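\documentclass{article}
\usepackage{amsmath, amssymb, bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\blambda}{\bm{\lambda}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\myqed}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\TwoNN}{TwoNN}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{A sharp square-root barrier for the TwoNN intrinsic dimension of log-concave data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hadfield motivates the Patnaik-Pearson dimension by an approximate equality with the TwoNN estimator on Gaussian point clouds. We prove a limit on every approximation of this kind. For $N$ independent points from any log-concave density on $\RR^d$, whatever its covariance, TwoNN (with its standard 10\% trimming) is $O(\sqrt{d\log N})$ in probability. Reporting dimension $m$ therefore takes $\exp(cm^2/d)$ points. When $N\to\infty$ and $\log N\le d^{1/30}$ we find the best constant: TwoNN is at most $(1+o(1))\sqrt{8d\log N}$ in probability, and the Euclidean ball attains this. A mixture of two Gaussians shows that log-concavity cannot be dropped. For Gaussian clouds with Pareto distributed scales, $N\to\infty$ and $\log N=o(d)$, we also find the exact asymptotics of TwoNN, which change at the tail exponents $2$ and $4$.
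\end{abstract}

\section{Introduction}

This paper asks how large a dimension the TwoNN estimator of Facco et al.\ \cite{twonn} can report from a given number of points. The estimator is a common tool for studying internal representations of neural networks \cite{ansuini}, where the ambient dimension $d$ is usually far larger than the logarithm of the sample size $N$.

The rigorous theory of nearest neighbour estimators mostly keeps the distribution fixed. In \cite{penrose} Penrose and Yukich prove consistency of the estimator of Levina and Bickel \cite{levina} on manifolds, and in \cite{ong} Ong et al.\ do the same for their L2N2 estimator. In \cite{capelli} Capelli derives large-sample corrections for TwoNN.

Underestimation in high dimension is well documented. Schulte and R\"ugamer \cite{schulte} measure it on balls, and Binnie et al.\ \cite{binnie} discuss the part played by the boundary. For the correlation dimension, Smith \cite{smith} and Eckmann and Ruelle \cite{eckmann} argue that exponentially many points are needed to reach small scales. Such arguments do not bound the value that TwoNN returns when all neighbours are far away. Indeed, that value can be much larger than $\log N$.

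Our starting point is the work of Hadfield \cite{hadfield}. For a Gaussian point cloud $X$ with scales $\blambda=(\lambda_1,\dots,\lambda_d)$, he gives a heuristic derivation of
\begin{equation}\label{heuristic}
\TwoNN(X)\approx\nu(\blambda)=\frac{(\sum_k\lambda_k)^2}{\sum_k\lambda_k^2}
\end{equation}
(his equation (19)), and builds the Patnaik-Pearson dimension on $\nu$. He compares the two estimators numerically on a solid ball. He also asks how the estimated dimension of the cloud depends on $\blambda$, and on the tail exponent $\alpha$ when the $\lambda_k$ are Pareto (his (13) and (14)).

We show that no choice of spectrum, and no replacement of the Gaussian by a convex body or another log-concave law, lifts TwoNN above the order $\sqrt{d\log N}$. For every log-concave density on $\RR^d$, all $N\ge10$ and all $K>0$ (Theorem \ref{thm_barrier}),
\begin{equation}\label{main_one}
\PP\left(\TwoNN(X)\ge K\sqrt{d\log N}\right)\le\frac CK+\frac2N ,
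\end{equation}
where $C$ is an absolute constant. Thus (\ref{heuristic}) needs exponentially many points whenever $\nu(\blambda)$ is proportional to $d$. If $N\to\infty$ and $\log N\le d^{1/30}$, a range which includes all sample sizes polynomial in $d$, then (Theorem \ref{thm_sharp})
\begin{equation}\label{main_two}
\TwoNN(X)\le(1+\oP(1))\sqrt{8\,d\log N}.
\end{equation}
The ball gives equality whenever $N\to\infty$ and $\log N=o(d)$ (Theorem \ref{thm_ball}). So neither the order in (\ref{main_one}) nor the constant in (\ref{main_two}) can be improved. In the range of (\ref{main_two}), the usual example of underestimation is asymptotically the \emph{most favourable} log-concave distribution. We know of no earlier bound of this kind.

The main tool is a lower bound on the variance of the squared distance to a near neighbour (Lemma \ref{lem_variance}). Its proof conditions on a noisy midpoint of the two points. This device is related to Eldan's stochastic localisation \cite{eldan}, and we combine it with a covariance estimate of the type used by Gelbrich \cite{gelbrich}.

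Finally, we return to Hadfield's model. We find the formula that replaces (\ref{heuristic}) when many coordinates contribute (Theorem \ref{thm_gauss}), and evaluate it for Pareto scales when $N\to\infty$ and $\log N=o(d)$ (Theorem \ref{thm_pareto}).

\section{Preliminaries}

Throughout, $P$ is a probability measure on $\RR^d$ with a log-concave density $f$ and covariance $\Sigma$. We translate it to have mean zero. The cloud $X=\{X_1,\dots,X_N\}$ consists of $N\ge10$ independent draws from $P$, and
$$n=\log N,\qquad M=\sqrt{dn}.$$
The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the operator norm. Limits are taken as $N\to\infty$, with $d$ and $P$ allowed to depend on $N$. We write $\oP(1)$ for a term tending to zero in probability, and $\KL$ for relative entropy.

\subsection{Log-concave distributions}

We use the following published results. In each, $Y$ has a log-concave density on $\RR^d$.\medskip

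{\bf Marginals} \cite{prekopa}{\bf :} Integrating out some variables of a log-concave function leaves a log-concave function. In particular, $y\mapsto\PP(g(Y)\le y)$ is log-concave for every convex $g$.\medskip

{\bf Entropy} \cite{bobkov}{\bf :} If $Y$ has density $f$, then $\EE\log(\|f\|_\infty/f(Y))\le d$.\medskip

{\bf Talagrand's inequality} \cite{otto}{\bf :} If $\rho$ has density $e^{-U}$ with $U(y)-\kappa|y|^2/2$ convex, then the quadratic Wasserstein distance satisfies $W_2^2(\tilde\rho,\rho)\le(2/\kappa)\KL(\tilde\rho\,\|\,\rho)$ for every $\tilde\rho$.\medskip

{\bf Small values of polynomials} \cite{carbery}{\bf :} If $g$ is a polynomial of degree $j\in\{1,2\}$, then for $\delta>0$
\begin{equation}\label{cw}
\PP\left(|g(Y)|\le\delta\,(\EE g(Y)^2)^{1/2}\right)\le C\delta^{1/j}.
\end{equation}

{\bf Concentration:} Let $d\ge2$, and let $Y$ be centred with covariance $\Gamma$. By Klartag \cite{klartag}, its Poincar\'e constant is at most $C\|\Gamma\|\log d$. This bounds the variance of $1$-Lipschitz functions and gives them exponential tails \cite{gromov}. Applied to the distance from a point $b$, it gives, for all $y\ge0$,
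\begin{equation}\label{conc}
\PP\left(\left|\,|Y-b|-\sqrt{|b|^2+\Tr\Gamma}\,\right|\ge C(y+1)\sqrt{\|\Gamma\|\log d}\right)<e^{-y}.
\end{equation}

\subsection{The TwoNN estimator}

Let $\mu_i$ be the distance from $X_i$ to its second nearest neighbour, divided by the distance to its nearest. Let $\xi_1\le\dots\le\xi_N$ be the sorted values of $\log\mu_i$, let $\hat F$ be their empirical distribution function, and put $y_i=-\log(1-i/N)$. As prescribed in \cite{twonn}, we discard the largest tenth of the ratios and fit a line through the origin.

\begin{definition}
The TwoNN estimate is $\TwoNN(X)=\sum\xi_iy_i\big/\sum\xi_i^2$, where both sums run over $i\le0.9N$.
\end{definition}

By Cauchy-Schwarz, with the same range of summation,
\begin{equation}\label{cs}
\TwoNN(X)\le\left(\sum y_i^2\Big/\sum\xi_i^2\right)^{1/2}\le4/\xi_{\lceil N/2\rceil}.
\end{equation}
The last step uses $y_i\le\log10$ and the fact that at least $0.3N$ indices lie in $[N/2,0.9N]$. The next two lemmas are routine, and are proved in the Appendix.

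\begin{lemma}\label{lem_fit}
Let $D=D_N>0$. If $\hat F(y/D)\le1-e^{-y}+\oP(1)$ for each $y>0$, then $\TwoNN(X)\le(1+\oP(1))D$. The same holds with both inequalities replaced by equalities.
\end{lemma}

\begin{lemma}\label{lem_decouple}
Suppose each $x$ is measurably assigned a set $B_x$, with $\sup_xP(B_x)=O(1/N)$ and
\begin{equation}\label{nohubs}
N\,P(B_{X_1}\cap B_{X_2})=\oP(1).
\end{equation}
Let $\mathcal E_i$ be an event determined, by a rule common to all $i$, by $X_i$ and the set of other sample points in $B_{X_i}$. Then $\frac1N\sum_i{\bf1}_{\mathcal E_i}=\PP(\mathcal E_1)+\oP(1)$.
\end{lemma}

\section{The square-root barrier}

\subsection{Local dimension}

For $x\in\RR^d$ and $Y\sim P$, put $S_x=|Y-x|^2$. The function $\log\PP(|Y-x|\le r)$ is concave and non-decreasing in $r$, so it is also concave in $r^2$. Hence the equation
$$\PP(S_x\le Q_x(p))=e^{-p},\qquad p>0,$$
defines a positive, convex, strictly decreasing function $Q_x$.

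\begin{definition}
With $Q_x'$ the right derivative, put $\tau_x(p)=1/|Q_x'(p)|$ and $m_x(p)=2\tau_x(p)Q_x(p)$.
\end{definition}

Thus $m_x(p)$ is the slope of log-mass against log-radius at the ball of mass $e^{-p}$ about $x$. It is the local intrinsic dimensionality of Houle \cite{houle}.

\begin{lemma}\label{lem_local}
\begin{enumerate}
\item[(a)] $\PP(S_x\le Q_x(p)-s)\le e^{-p-\tau_x(p)s}$ for $s\ge0$.
\item[(b)] $m_x(p)+2p$ is non-decreasing and right-continuous in $p$.
\item[(c)] $m_x(p)\le d+\log(\|f\|_\infty/f(x))$.
\item[(d)] We have
\begin{equation}\label{rep}
\log\mu_1=\int_T^{T+\eta}\frac{dq}{m_{X_1}(q)},
\end{equation}
where $X_1,T,\eta$ are independent and $\eta$ is standard exponential. The density of $T$ is at most $C$, the variables $T-n$ are tight, and $\PP(T+\eta>p)\le Ne^{-p}$.
\end{enumerate}
\end{lemma}
{\bf Proof:} Part (a) is the tangent line bound for the concave function $\log\PP(S_x\le\cdot)$.

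For (b), let $p<p'$. Convexity gives $Q_x(p)\le Q_x(p')+(p'-p)/\tau_x(p)$. Multiply by $2\tau_x(p)$ and use $\tau_x(p)\le\tau_x(p')$. Right derivatives of convex functions are right-continuous.

For (c), let $0<\theta<1$. Then $f(\theta y+(1-\theta)x)\ge f(y)(f(x)/\|f\|_\infty)^{1-\theta}$. So shrinking a ball about $x$ by the factor $\theta$ multiplies its mass by at least $\theta^d(f(x)/\|f\|_\infty)^{1-\theta}$. Now let $\theta\to1$.

For (d), condition on $X_1$. The masses of the balls about $X_1$ through $X_2,\dots,X_N$ are independent and uniform on $[0,1]$. Call the two smallest $e^{-T-\eta}$ and $e^{-T}$. Their ratio is uniform and independent of $T$, and $T$ has density $(N-1)(N-2)e^{-2q}(1-e^{-q})^{N-3}$. The last assertion is a union bound. Finally, (\ref{rep}) holds because $(-\frac12\log Q_x)'=1/m_x$. \myqed

\subsection{A variance inequality}

We replace balls by Gaussian weights. For $t>0$ define
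$$\psi_t(x)=-\log\EE e^{-tS_x},\qquad P_{x,t}(dy)=e^{\psi_t(x)-t|y-x|^2}P(dy).$$
The function $\psi_t$ is non-negative, and it is convex by \cite{prekopa}. Let $s_x(t)$ and $v_x(t)$ be the mean and variance of $S_x$ under $P_{x,t}$. Then $s_x'=-v_x$, and
\begin{equation}\label{info}
I_x(t):=\KL(P_{x,t}\,\|\,P)=\psi_t(x)-ts_x(t)=\int_0^tu\,v_x(u)\,du .
\end{equation}
If the local dimension is large, then $I_x(t)$ stays small over a long range of $t$.

\begin{lemma}\label{lem_edge}
If $0<\epsilon<1$ and $0<t\le(1-\epsilon)\tau_x(p)$, then
$$tQ_x(p)-\epsilon^{-2}\le ts_x(t)\le\psi_t(x)\le tQ_x(p)+p .$$
In particular $I_x(t)\le p+\epsilon^{-2}$.
\end{lemma}
{\bf Proof:} Write $Q=Q_x(p)$ and $\tau=\tau_x(p)$. The last inequality follows by restricting $\EE e^{-tS_x}$ to $\{S_x\le Q\}$, and the middle one is $I_x(t)\ge0$. By Lemma \ref{lem_local}(a), on $\{S_x\le Q\}$ the conditional law of $Q-S_x$ is dominated by the exponential law of rate $\tau$. Hence
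$$t(Q-s_x(t))\le t\,e^{\psi_t(x)-tQ-p}\int_0^\infty se^{ts}\,\tau e^{-\tau s}\,ds\le\frac{t\tau}{(\tau-t)^2}\le\epsilon^{-2}.$$
\myqed

The next lemma works in the opposite direction. In $\RR^d$ the variance cannot be small on average, so the integral in (\ref{info}) has to grow.

\begin{lemma}\label{lem_variance}
Let $A$ be a set with $P(A)=a>0$. Draw $Z$ from $P(\cdot\,|A)$, and then $Y$ from $P_{Z,t}$. Then
\begin{equation}\label{variance}
t\sqrt{d\,\EE v_Z(t)}\ \ge\ t\,\EE s_Z(t)-\tfrac12\EE\big(\psi_t(Z)-\psi_t(Y)\big)-\tfrac12\log\tfrac1a .
\end{equation}
\end{lemma}
{\bf Proof:} Let $W=\frac12(Z+Y)+G/\sqrt{8t}$, where $G$ is an independent standard Gaussian vector. We have
$$t|z-y|^2+4t\left|w-\tfrac{z+y}2\right|^2=2t|z-w|^2+2t|y-w|^2 .$$
So, given $W=w$, the points $Y$ and $Z$ are independent, with respective laws
$$\rho_w(dy)\propto e^{-2t|y-w|^2}P(dy),\qquad
\tilde\rho_w(dz)=\frac{{\bf1}_A(z)\,e^{\psi_t(z)}}{a(w)\int e^{\psi_t}d\rho_w}\,\rho_w(dz).$$
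Here $a(w)$ is the conditional probability of $\{Z\in A\}$ given $W=w$ in the model where $Z$ is drawn from $P$ itself. If $W$ has density $g$ in that model, then it has density $a(w)g(w)/a$ in ours. Hence $\EE(1/a(W))=1/a$.

By Jensen's inequality, $\EE\log(1/a(W))\le\log(1/a)$ and $\log\int e^{\psi_t}d\rho_w\ge\int\psi_t\,d\rho_w$. Together with Talagrand's inequality for $\kappa=4t$, this gives
\begin{equation}\label{transport}
2t\,\EE W_2^2(\tilde\rho_W,\rho_W)\le\EE\KL(\tilde\rho_W\|\rho_W)\le\EE\big(\psi_t(Z)-\psi_t(Y)\big)+\log\tfrac1a .
\end{equation}

Fix $w$, and let $\Gamma,\tilde\Gamma$ be the covariances of $\rho_w,\tilde\rho_w$. The cross-covariance of an optimal coupling has the form $\tilde\Gamma^{1/2}R\,\Gamma^{1/2}$ with $\|R\|\le1$. The independent coupling has cross-covariance zero. The Frobenius norm of $R$ is at most $\sqrt d$, so
\begin{equation}\label{gelbrich}
\EE(|Z-Y|^2\,|\,W=w)-W_2^2(\tilde\rho_w,\rho_w)=2\Tr(\tilde\Gamma^{1/2}R\,\Gamma^{1/2})\le\sqrt{4d\Tr(\tilde\Gamma\Gamma)} .
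\end{equation}
Let $b$ be the mean of $\tilde\rho_w$. Expand $|z-Y|^2=|Y-b|^2-2\langle z-b,Y-b\rangle+|z-b|^2$, take the variance in $Y$, and average over $z$. The cross term vanishes, leaving
$$\int\Var_{\rho_w}(|z-Y|^2)\,\tilde\rho_w(dz)=\Var_{\rho_w}(|Y-b|^2)+4\Tr(\tilde\Gamma\Gamma).$$
Therefore $\EE v_Z(t)\ge\EE\Var(|Z-Y|^2\,|\,Z,W)\ge4\,\EE\Tr(\tilde\Gamma\Gamma)$. Averaging (\ref{gelbrich}) over $W$ now gives
$$\EE s_Z(t)-\EE W_2^2(\tilde\rho_W,\rho_W)\le\sqrt{d\,\EE v_Z(t)},$$
and (\ref{transport}) completes the proof. \myqed

We will apply this to sets on which $Q_x(p)$ varies by at most a factor of two. Few such sets are needed.

\begin{lemma}\label{lem_dyadic}
Let $p\ge1$ and $0<\delta\le\frac12$. Outside a set of $x$ of mass at most $\delta$, the values $Q_x(p)$ lie in at most $C(p+\log(d/\delta))$ intervals $[Q,2Q)$, with $Q$ a power of two.
\end{lemma}
{\bf Proof:} Apply (\ref{cw}) to the coordinate of $Y-x$ along a top eigenvector of $\Sigma$. This gives $Q_x(p)\ge ce^{-2p}\|\Sigma\|$ for every $x$. By Markov's inequality $Q_x(p)\le2\EE S_x$, so $\int Q_x(p)\,P(dx)\le4d\|\Sigma\|$. Hence $Q_x(p)\le4d\|\Sigma\|/\delta$ outside a set of mass $\delta$. \myqed

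\subsection{The bound for all $N$ and $d$}

\begin{theorem}\label{thm_barrier}
For every log-concave density on $\RR^d$, every $N\ge10$ and every $K>0$,
$$\PP\left(\TwoNN(X)\ge K\sqrt{d\log N}\right)\le\frac CK+\frac2N .$$
\end{theorem}
{\bf Proof:} We show that
\begin{equation}\label{smallgap}
\PP(\log\mu_1\le y)\le CMy+1/N\qquad\text{for all }y>0 .
\end{equation}
This suffices by (\ref{cs}), since Markov's inequality gives $\PP(\xi_{\lceil N/2\rceil}\le y)\le2\PP(\log\mu_1\le y)$.

If $n>d$, then Lemma \ref{lem_local}(c), (d) and the entropy bound give $\PP(\log\mu_1\le y)\le2dy\le2My$.

Suppose $n\le d$. Put $p=2n$, and let $L\ge C_0M$ for a large absolute constant $C_0$. Consider a set
$$A=\{x:\ m_x(p)\ge L,\ \ Q\le Q_x(p)<2Q\}$$
of mass $a>0$. On $A$ we have $\tau_x(p)\ge L/(4Q)$. So for $t\le L/(8Q)$, Lemma \ref{lem_edge} gives $ts_x(t)\ge tQ-4$ and $I_x(t)\le p+4$. In (\ref{variance}) use $\psi_t(Y)\ge0$ and $\psi_t(Z)=ts_Z(t)+I_Z(t)$ to obtain
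$$t\sqrt{d\,\EE v_Z(t)}\ge\tfrac12(tQ-J),\qquad J=p+8+\log\tfrac1a .$$
Insert this in (\ref{info}), substitute $z=tQ$, and use $(z-J)_+^2/z\ge z-2J$. Then
$$p+4\ \ge\ \frac1{4d}\int_0^{L/8}(z-2J)\,dz\ =\ \frac{L}{64d}\left(\frac L8-4J\right).$$
For $C_0$ large this forces $a\le e^{-L/64}$. Lemma \ref{lem_dyadic} with $\delta=e^{-L/64}$ then gives
$$\PP(m_{X_1}(p)\ge L)\le CLe^{-L/64}\qquad(L\ge C_0M),$$
so $\EE m_{X_1}(p)\le CM$. Except with probability $1/N$ we have $T+\eta\le p$, and then $\log\mu_1\ge\eta/(m_{X_1}(p)+2p)$ by Lemma \ref{lem_local}(b), (d). As $\eta$ is independent of $X_1$ and $p\le2M$, (\ref{smallgap}) follows. \myqed

\begin{corollary}
For any log-concave density on $\RR^d$, if $\TwoNN(X)\ge m>0$ with probability at least $\frac12$, then $N\ge\exp(cm^2/d)$.
\end{corollary}

\subsection{The ball, and a mixture}

We first record a criterion for computing TwoNN to leading order.

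\begin{lemma}\label{lem_criterion}
Let $D=D_N>0$, and let $\mathcal G=\mathcal G_N$ be sets with $P(\mathcal G)\to1$. Suppose that for each fixed $h>0$,
\begin{enumerate}
\item[(a)] $m_x(q)/D\to1$ uniformly over $x\in\mathcal G$ and $|q-n|\le h$;
\item[(b)] the balls $B_x=\{y:|y-x|^2\le Q_x(n-h)\}$ satisfy (\ref{nohubs}).
\end{enumerate}
Then $\TwoNN(X)=(1+\oP(1))D$.
\end{lemma}
{\bf Proof:} By (\ref{rep}), $D\log\mu_1$ converges in law to $\eta$. Apply Lemma \ref{lem_decouple} to the events that $D\log\mu_i\le y$ and that $B_{X_i}$ contains at least two other sample points. The second requirement fails with probability $\PP(T<n-h)$, which is small for large $h$. So $\hat F(y/D)=1-e^{-y}+\oP(1)$, and Lemma \ref{lem_fit} applies. \myqed

\begin{theorem}\label{thm_ball}
Let $P$ be uniform on the unit ball of $\RR^d$. If $N\to\infty$ and $\log N=o(d)$, then $\TwoNN(X)=(1+\oP(1))\sqrt{8d\log N}$.
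\end{theorem}
{\bf Proof:} Write $\hat y=y/|y|$. A coordinate of $\hat Y$ has density $c_d(1-s^2)^{(d-3)/2}$, with $c_d$ of order $\sqrt d$. Hence, for a unit vector $e$ and fixed $b>0$,
\begin{equation}\label{cap}
\PP\big(\langle e,\hat Y\rangle\ge b\sqrt{n/d}\big)=N^{-b^2/2+o(1)},\qquad\PP(|Y|<1-bn/d)\le N^{-b}.
\end{equation}
Let $\mathcal G=\{1-n/d\le|x|\le1\}$. For $x\in\mathcal G$ and $|Y|\ge1-bn/d$ we have $S_x=2-2\langle\hat x,\hat Y\rangle+O(n/d)$. Since $b$ is arbitrary, for each fixed $\gamma>0$,
$$\sqrt{d/n}\,\big(Q_x(\gamma n)-2\big)\to-2\sqrt{2\gamma}\qquad\text{uniformly on }\mathcal G.$$
These functions of $\gamma$ are convex, so their derivatives converge uniformly near $\gamma=1$. Thus $\tau_x(q)\sim M/\sqrt2$ and $m_x(q)\sim\sqrt8M$ for $|q-n|\le h$.

Now let $x,x'\in\mathcal G$. If $Y\in B_x\cap B_{x'}$ and $|Y|\ge1-2n/d$, then $\langle\hat x+\hat x',\hat Y\rangle\ge(2-o(1))\sqrt{2n/d}$. Also $|\hat X_1+\hat X_2|\to\sqrt2$ in probability. So (\ref{cap}) gives $P(B_{X_1}\cap B_{X_2})\le N^{-2+\oP(1)}$, and Lemma \ref{lem_criterion} applies. \myqed

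{\bf Log-concavity is needed:} Take instead the mixture $0.95\,\mathcal N(0,I)+0.05\,\mathcal N(0,\delta^2I)$, with $N\to\infty$, $n=o(d)$ and $\delta\to0$. With probability tending to one, the following all hold. More than $0.9N$ points come from the wide component, and they have norms $(1+o(1))\sqrt d$ and mutual distances $(1+o(1))\sqrt{2d}$. There are at least two other points, and all of these have norm at most $2\delta\sqrt d$.

Each wide point then has both of its nearest neighbours in the narrow component, so $\xi_i\le5\delta$ for $i\le0.9N$. Chebyshev's sum inequality gives $\sum\xi_iy_i\ge c\sum\xi_i$, and hence $\TwoNN(X)\ge c/\delta$. This can exceed any prescribed function of $d$ and $N$.

\section{The sharp constant}

\begin{theorem}\label{thm_sharp}
Suppose $N\to\infty$ and $\log N\le d^{1/30}$. Then for every sequence of log-concave densities on $\RR^d$,
$$\TwoNN(X)\le(1+\oP(1))\sqrt{8d\log N}.$$
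\end{theorem}

Two things are missing from the proof of Theorem \ref{thm_barrier}. It discarded $\psi_t(Y)$ in (\ref{variance}), and it treated one ratio $\mu_i$ at a time. Both matter because nearest neighbours in high dimension need not be typical points, and may be shared by many points. Such shared neighbours are called hubs \cite{hubs}. We control them in three lemmas.

Throughout this section we assume the hypotheses of the theorem. Fix $0<\epsilon<\frac12$ and $h>0$, on which implied constants may depend, and take $N$ large. Put
$$p=n+h,\qquad\Omega=\{x:m_x(p)\ge\epsilon M\},\qquad\Omega_Q=\{x\in\Omega:Q\le Q_x(p)<2Q\}.$$
By Lemma \ref{lem_dyadic}, there are $O(d^{1/30})$ powers of two $Q$ for which the $\Omega_Q$ cover $\Omega$ up to mass $1/d$. We consider only these $Q$. For each, truncate the eigenvalues of $\Sigma$ and set
$$\Sigma_Q=\min(\Sigma,d^{-1/3}Q),\qquad\bar Q=2\Tr\Sigma_Q .$$

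\begin{definition}
A point $x\in\Omega_Q$ is regular if $|Q_x(p)-\bar Q|\le d^{-1/8}Q$.
\end{definition}

\subsection{Large local dimension fixes the neighbour distance}

\begin{lemma}\label{lem_regular}
The points of $\Omega_Q$ that are not regular have mass at most $2/d$. Hence all points of $\Omega$ are regular, apart from a set of mass $o(1)$.
\end{lemma}
{\bf Proof:} The matrix $\Lambda=\Sigma_Q^{1/2}\Sigma^{-1/2}$ is a contraction, and for $Y\sim P$ the vector $\Lambda Y$ has covariance $\Sigma_Q$. For $y\le p+\log d$, the deviation allowed for $\Lambda Y$ in (\ref{conc}) is
$$O\big(d^{1/30-1/6}\sqrt{Q\log d}\big)=o\big(d^{-1/8}\sqrt Q\big).$$
After discarding mass $1/d$ from $\Omega_Q$, we may therefore assume
\begin{equation}\label{shell}
|\Lambda x|=\sqrt{\bar Q/2}+o\big(d^{-1/8}\sqrt Q\big).
\end{equation}
If no points remain we are done. For a remaining $x$, the event $|\Lambda Y-\Lambda x|^2\le Q_x(p)$ has probability at least $e^{-p}$. So (\ref{conc}) and (\ref{shell}) give
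$$\sqrt{Q_x(p)}\ge\sqrt{\bar Q}-o\big(d^{-1/8}\sqrt Q\big).$$
This shows that $\bar Q\le3Q$, and proves the required lower bound on $Q_x(p)$. It also shows that the eigenvectors of $\Sigma$ with eigenvalue above $d^{-1/3}Q$ span a space $F$ of dimension at most $2d^{1/3}$. On $F^\perp$ the map $\Lambda$ is the identity.

Suppose that the set $A$ of remaining points with $Q_x(p)>\bar Q+d^{-1/8}Q$ has mass at least $1/d$. Each ball of radius $\sqrt{2Q}$ centred in $A$ has mass at least $e^{-p}$. Doubling a maximal disjoint family of them covers $A$ by at most $e^p$ balls. The projection of each of these onto $F$ is covered by $(Cd)^{\dim F}$ sets of diameter $\sqrt{Q/d}$. So there is a set $A'\subset A$ whose projection onto $F$ has diameter at most $\sqrt{Q/d}$, and
$$\log(1/P(A'))=O(d^{1/3}\log d).$$
Let $Z,Z'$ be independent draws from $P(\cdot\,|A')$. By (\ref{shell}),
$$\EE|Z-Z'|^2\le Q/d+2\,\EE|\Lambda Z|^2\le\bar Q+o(d^{-1/8}Q).$$
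Take $t=\epsilon M/(8Q)$, which is at most $\tau_x(p)/2$ on $\Omega_Q$. Lemma \ref{lem_edge} and Jensen's inequality give
$$t(\bar Q+d^{-1/8}Q)-4\le\EE\psi_t(Z)\le\log(1/P(A'))+t\,\EE|Z-Z'|^2 .$$
Thus $d^{-1/8}M=O(d^{1/3}\log d)$. This is impossible, because $d^{-1/8}M\ge d^{3/8}$. \myqed

\subsection{The sharp bound on the local dimension}

\begin{lemma}\label{lem_sharp}
$\PP\big(m_{X_1}(p)\ge(1+\epsilon)\sqrt8M\big)\to0$.
\end{lemma}
{\bf Proof:} Let $A$ be the set of regular $x\in\Omega_Q$ with $m_x(p)\ge(1+\epsilon)\sqrt8M$. There are $O(d^{1/30})$ values of $Q$, so by Lemma \ref{lem_regular} it suffices to rule out $a:=P(A)\ge d^{-1/20}$.

Put $t_*=(1+\frac\epsilon2)\sqrt2M/\bar Q$. On $A$ we have $t_*\le(1-\frac\epsilon4)\tau_x(p)$. By Lemma \ref{lem_edge} there is a positive number $\Delta=O(d^{-1/8}M)$ such that, for all $x\in A$ and $t\le t_*$,
\begin{equation}\label{flat}
|ts_x(t)-t\bar Q|\le\Delta,\qquad|\psi_t(x)-t\bar Q|\le\Delta,\qquad I_x(t)\le n+O(1).
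\end{equation}

Fix $t\le t_*$ and put $y_0=t\bar Q-2\Delta$. Since $\psi_t$ is convex, $\Phi(y)=P(\psi_t\le y)$ is log-concave. By (\ref{flat}),
$$\Phi(y_0)\le\Phi(y_0+3\Delta)-a\le e^{-a}\,\Phi(y_0+3\Delta).$$
Hence $\Phi(y_0-y)\le e^{-ay/(3\Delta)}$ for $y\ge0$. So $g=(y_0-\psi_t)_+$ satisfies $\int e^{ag/(6\Delta)}dP\le2$.

Let $(Z,Y)$ be as in Lemma \ref{lem_variance}. By convexity of relative entropy, the law of $Y$ has entropy at most $\EE I_Z(t)\le n+O(1)$ relative to $P$. The inequality $\int\phi\,d\rho\le\KL(\rho\|P)+\log\int e^\phi dP$ therefore gives
$$\EE g(Y)\le\frac{6\Delta}a\,(n+O(1))=O\big(d^{-1/8+1/20+1/30}M\big)=o(M).$$
Thus $\EE(\psi_t(Z)-\psi_t(Y))\le3\Delta+\EE g(Y)=o(M)$. Now (\ref{variance}) gives
$$t\sqrt{d\,\EE v_Z(t)}\ge t\bar Q-o(M),$$
uniformly in $t\le t_*$. Inserting this in (\ref{info}),
$$n+O(1)\ge\EE I_Z(t_*)\ge\frac1d\int_0^{t_*\bar Q}(z-o(M))\,dz=\left((1+\tfrac\epsilon2)^2-o(1)\right)n ,$$
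which is a contradiction. \myqed

\subsection{Shared neighbours are rare}

For $x\in\Omega$, let $p_x$ be the least $q\in[n-h,p]$ with $m_x(q)+2q\ge\epsilon M$, and let $B_x$ be the ball about $x$ of mass $e^{-p_x}$. For $x\notin\Omega$ put $p_x=p$ and $B_x=\emptyset$. By Lemma \ref{lem_local}(b),
\begin{equation}\label{split}
\begin{aligned}
m_x(q)&\le2\epsilon M&&\text{for all $x$ and }n-h\le q<p_x,\\
m_x(q)&\ge\epsilon M/2&&\text{for $x\in\Omega$ and }p_x\le q\le p .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem_hubs}
These sets $B_x$ satisfy (\ref{nohubs}).
\end{lemma}
{\bf Proof:} Fix a regular $x\in\Omega_Q$. Let $b$ and $\Gamma$ be the mean and covariance of the log-concave measure $P(\cdot\,|B_x)$. We first show that
\begin{equation}\label{spread}
\Tr(\Gamma\Sigma)\ge cQ^2/d .
\end{equation}
Let $k=\lceil d^{1/4}\rceil$, let $\sigma$ be the $k$th largest eigenvalue of $\Sigma$, and put $\Theta=\min(\Sigma,\sigma)$. Then $\Tr\Theta\ge\Tr\Sigma_Q-kd^{-1/3}Q\ge Q/3$, so
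$$\Tr\Theta^2\ge\max\{k\sigma^2,\ Q^2/(9d)\}.$$
Put $H=\Theta\Sigma^{-1/2}$. For $Y\sim P$, the vector $HY$ has covariance $\Theta^2$. Since $p\sqrt{\log d}=o(\sqrt k)$, (\ref{conc}) shows that $|H(Y-b)|^2\ge\frac12\Tr\Theta^2$ outside a set of mass $e^{-p-1}\le P(B_x)/e$. As $H^2\le\Sigma$,
$$\Tr(\Gamma\Sigma)\ge\Tr(\Gamma H^2)=\EE\big(|H(Y-b)|^2\,\big|\,Y\in B_x\big)\ge c\Tr\Theta^2 .$$
This proves (\ref{spread}).

By symmetry and Lemma \ref{lem_regular}, we need only treat pairs $(x,x')$ with $x$ as above, $x'\in\Omega$ and $Q_{x'}(p)\le Q_x(p)$. By (\ref{split}), $Q_x(p_x)=(1+o(1))Q_x(p)$, and likewise for $x'$. So both $1/\tau_x(p_x)$ and $1/\tau_{x'}(p_{x'})$ are at most $\ell=10Q/(\epsilon M)$.

Let $y>0$. By Lemma \ref{lem_local}(a), apart from mass $2e^{h-y}/N$, every point $Y$ of $B_x\cap B_{x'}$ has $S_x$ within $y\ell$ of $Q_x(p_x)$ and $S_{x'}$ within $y\ell$ of $Q_{x'}(p_{x'})$. Subtracting, $\langle x'-x,Y\rangle$ lies in a fixed interval of length $y\ell$. Applying (\ref{cw}) to $P(\cdot\,|B_x)$ gives
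$$N\,P(B_x\cap B_{x'})\le2e^{h-y}+\frac{Ce^hy\,\ell}{\sqrt{g(x')}},\qquad g(x')=\langle\Gamma(x'-x),x'-x\rangle .$$
By (\ref{spread}), $\EE g(X_2)\ge cQ^2/d\ge c\epsilon^2n\ell^2$. So (\ref{cw}) shows that $g(X_2)/\ell^2\to\infty$ in probability, uniformly over regular $x$. Let $N\to\infty$ and then $y\to\infty$. \myqed

{\bf Proof of Theorem \ref{thm_sharp}:} Fix $y>0$. Let $\mathcal E_i=\{\log\mu_i\le y/M\}$, and let $\mathcal E_i'$ be the event that, in addition, $B_{X_i}$ contains at least two other sample points. By Lemmas \ref{lem_decouple} and \ref{lem_hubs}, the fraction of the $\mathcal E_i'$ that occur is $\PP(\mathcal E_1')+\oP(1)$.

Suppose $[T,T+\eta]\subset[n-h,n+h]$ and $\mathcal E_1\setminus\mathcal E_1'$ occurs. Then $T<p_{X_1}$, so (\ref{rep}) and (\ref{split}) give $\min\{\eta,\,p_{X_1}-T\}\le2\epsilon y$. By Lemma \ref{lem_local}(d),
$$\PP(\mathcal E_1\setminus\mathcal E_1')\le C\epsilon y+\PP(T<n-h)+e^{-h}.$$
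This is arbitrarily small for small $\epsilon$ and large $h$. Hence $\hat F(y/M)=\PP(\mathcal E_1)+\oP(1)$.

By Lemma \ref{lem_local}(b), (d) and Lemma \ref{lem_sharp},
$$\limsup\PP(\mathcal E_1)\le e^{-h}+1-e^{-(1+\epsilon)\sqrt8y}.$$
Let $\epsilon\to0$ and $h\to\infty$, and apply Lemma \ref{lem_fit} with $D=\sqrt8M$. \myqed

\section{Application: Gaussian point clouds}

\subsection{A general spectrum}

Let $P$ have independent coordinates with laws $\mathcal N(0,\lambda_k^2)$, where $\lambda_k>0$, as in \cite{hadfield}. Put
$$a_k(t)=\frac{2t\lambda_k^2}{1+2t\lambda_k^2},\qquad r(a)=\tfrac12\left(-\log(1-a)-a+a^2\right).$$
Let $t_N$ be the unique solution of $\sum_kr(a_k(t))=n$. With $a_k=a_k(t_N)$, define
$$D=\sum_ka_k(2-a_k),\qquad V=\sum_ka_k^2 .$$
Since $r(a)\ge\frac34a^2$, we have $V\le\frac43n$. The tilting argument below is the classical one for small balls and for waiting times \cite{lifshits, dembo}.

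\begin{theorem}\label{thm_gauss}
If $V\to\infty$, then $\TwoNN(X)=(1+\oP(1))D$.
\end{theorem}
{\bf Proof:} Write $x_k=\lambda_kz_k$. Under $P_{x,t}$ the coordinates are independent with laws $\mathcal N(a_kx_k,(1-a_k)\lambda_k^2)$, and $\psi_t(x)=\frac12\sum(a_kz_k^2-\log(1-a_k))$. Here $a_k=a_k(t)$. As $ta_k'=a_k(1-a_k)$,
\begin{align*}
2ts_x(t)&=\textstyle\sum a_k\big(1+(1-a_k)z_k^2\big),\\
I_x(t)&=\textstyle\sum\big(r(a_k)+\tfrac12a_k^2(z_k^2-1)\big),\\
t^2v_x(t)&=\textstyle\sum a_k^2\big(\tfrac12+(1-a_k)z_k^2\big).
\end{align*}
At $t=t_N$ the first two have means $D$ and $n$ under $P$, and variances at most $2V$. Put $w=V^{3/4}$, and let $\mathcal G$ be the set where both are within $w$ of their means. Then $P(\mathcal G)\to1$.

Fix $x\in\mathcal G$. Then $\sum a_k(t_N)^2z_k^2\le2V$, so $V/8\le t^2v_x(t)\le10V$ for $t_N/2\le t\le2t_N$. By (\ref{info}), each $q$ with $|q-n|\le4w$ equals $I_x(t)$ for some $t=t_N(1+O(V^{-1/4}))$. Define $\tilde Q(q)=s_x(t)$, so that $\tilde Q'(q)=-1/t$.

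Chernoff's bound gives $\PP(S_x\le s_x(t))\le e^{-q}$. Chebyshev's inequality under $P_{x,t}$ gives
$$\PP\left(S_x\le s_x(t)+2\sqrt{v_x(t)}\right)\ge\tfrac34e^{-q-2t\sqrt{v_x(t)}}.$$
With $\Delta=2\sqrt{10V}+1$, these imply $Q_x(q)\ge\tilde Q(q)$ and $Q_x(q+\Delta)\le\tilde Q(q)+\Delta/t$. Hence $Q_x=\tilde Q+O(\sqrt V/t_N)$ on $|q-n|\le3w$. The derivative of the convex function $Q_x$ lies between its left and right difference quotients of step $w$. So for $|q-n|\le w$,
$$\tau_x(q)=t_N(1+O(V^{-1/4})),\qquad t_NQ_x(q)=t_Ns_x(t_N)+O(w)=\tfrac12D+O(w).$$
As $D\ge V$, condition (a) of Lemma \ref{lem_criterion} holds.

We also have $t_NQ_x(n-h)=\psi_{t_N}(x)-n+O(w)$, so $dP_{x,t_N}/dP\ge Ne^{-O(w)}$ on $B_x$. For $x,x'\in\mathcal G$ this gives
$$N\,P(B_x\cap B_{x'})\le e^{O(w)}\int\sqrt{dP_{x,t_N}\,dP_{x',t_N}}\le\exp\Big(O(w)-\tfrac18\sum_ka_k^2(z_k-z_k')^2\Big).$$
For independent draws $x,x'$ the last sum is $(2+\oP(1))V$. This proves condition (b). \myqed

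\subsection{Pareto scales}

Let $C(\alpha)=\alpha(\alpha-2)/(\alpha-1)^2$, as in \cite{hadfield}. For $0<\alpha<4$ let $\kappa_\alpha=\frac12(1+\frac\alpha2)\,\Gamma(\frac\alpha2)\,\Gamma(2-\frac\alpha2)$, where $\Gamma$ is now Euler's function.

\begin{theorem}\label{thm_pareto}
Fix $\alpha>0$, and let the $\lambda_k$ be independent with $\PP(\lambda_k>y)=y^{-\alpha}$ for $y\ge1$. If $N\to\infty$ and $n=\log N=o(d)$, then $\TwoNN(X)=(1+\oP(1))D_\alpha$, where $D_\alpha$ is given in Table \ref{table}.
\end{theorem}

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|}
\hline
Tail exponent & $D_\alpha$\\ \hline
$0<\alpha<2$ & $\frac{2\alpha}{2-\alpha}\,n$\\ \hline
$\alpha=2$ & $2n\log(d/n)$\\ \hline
$2<\alpha<4$ & $\frac{2\alpha}{\alpha-2}\,d^{1-2/\alpha}(n/\kappa_\alpha)^{2/\alpha}$\\ \hline
$\alpha=4$ & $\frac8{\sqrt3}\sqrt{dn/\log(d/n)}$\\ \hline
$\alpha>4$ & $\frac4{\sqrt3}\sqrt{C(\alpha/2)\,dn}$\\ \hline
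\end{tabular}
\caption{TwoNN for a Gaussian cloud with Pareto scales.}
\label{table}
\end{table}

{\bf Proof:} Put $\beta=\alpha/2$, $u=2t$ and $a=a_1(t)$. For increasing smooth $g$ on $[0,1)$ with $g(0)=0$,
$$\EE g(a)=\int_0^1g'(y)\min\left\{1,\left(\frac{u(1-y)}y\right)^\beta\right\}dy .$$
We have $r'(y)=y+\frac y{2(1-y)}$. As $u\to0$, we obtain
$$\EE r(a)\sim\begin{cases}\kappa_\alpha u^\beta&\beta<2\\ \frac32u^2\log\frac1u&\beta=2\\ \frac{3\beta}{4(\beta-2)}u^2&\beta>2,\end{cases}
\qquad
\EE\,a(2-a)\sim\begin{cases}\frac{2\beta}{1-\beta}\kappa_\alpha u^\beta&\beta<1\\ 2u\log\frac1u&\beta=1\\ \frac{2\beta}{\beta-1}u&\beta>1.\end{cases}$$
In each list, the first case is a Beta integral and the second comes from its logarithmic divergence at $y=0$. The third follows from $a\sim u\lambda_1^2$ by dominated convergence.

For $j=1,2$ we have $\EE(r(a)^j;\,a>\frac12)=O(u^\beta)$, while $\PP(a>\frac12)=u^\beta$. On $[0,\frac12]$ the function $r(a)$ is comparable to $a^2$. It follows that $\EE r(a)=O(\EE a^2)$, and that $\EE g(a)^2=O(\EE g(a))$ for each of the functions $g=r$, $a(2-a)$ and $a^2$.

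Fix a small $\delta>0$, and choose $u_\pm$ with $d\,\EE r(a)=(1\pm\delta)n$. Then $u_\pm\to0$. At $u_\pm$ the three sums $\sum_kg(a_k)$ have means tending to infinity, so by Chebyshev's inequality each is $1+\oP(1)$ times its mean. All three increase with $u$. So, with probability tending to one, $2t_N$ lies in $[u_-,u_+]$, and $D$ and $V$ lie between their values at $u_\pm$. In particular $V\to\infty$ in probability. Solving for $u_\pm$ and letting $\delta\to0$ gives $D=(1+\oP(1))D_\alpha$. Now apply Theorem \ref{thm_gauss} conditionally on $\blambda$. \myqed

For $\alpha>2$ the law of large numbers gives $\nu(\blambda)\sim C(\alpha)d$. Hence $\TwoNN(X)/\nu(\blambda)\to0$ in probability throughout the range of Theorem \ref{thm_pareto}. The critical exponent $\alpha=2$ found in \cite{hadfield} is nevertheless critical for TwoNN too: below it, the leading term does not depend on $d$. The transition at $\alpha=4$ has no counterpart in the leading term of $\nu(\blambda)$.

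\section{Conclusion}

On log-concave data, TwoNN is at most of order $\sqrt{d\log N}$ in probability. When $N\to\infty$ and $\log N\le d^{1/30}$ the best constant is $\sqrt8$, and the ball attains it. On such data, a spectral dimension of order $d$ can therefore agree with TwoNN only at exponential sample sizes. We have not optimised the exponent $1/30$, and we do not know whether Theorem \ref{thm_sharp} holds for all $\log N=o(d)$.

\section{Appendix: Proofs of the two sampling lemmas}

{\bf Proof of Lemma \ref{lem_fit}:} By monotonicity of $\hat F$, the hypothesis holds uniformly for $y$ in bounded intervals. Since $y_i\le\log10$, inverting gives $D\xi_i\ge y_i-\oP(1)$ uniformly in $i\le0.9N$. Also $\frac1N\sum y_i^2$ tends to a positive constant, so (\ref{cs}) gives the first claim. Under the second hypothesis $D\xi_i=y_i+\oP(1)$ uniformly, and we substitute this in the definition of TwoNN. \myqed

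{\bf Proof of Lemma \ref{lem_decouple}:} The events $X_2\in B_{X_1}$ and $X_1\in B_{X_2}$ have probability $O(1/N)$. Condition on $X_1,X_2$. By the Poisson approximation to the binomial law, the points of $X_3,\dots,X_N$ in $B_{X_1}\cup B_{X_2}$ are within total variation $O(1/N)$ of a Poisson process of intensity $(N-2)P$ on that set. The restrictions of this process to $B_{X_1}$ and $B_{X_2}$ can be coupled with independent ones, with failure probability at most $2NP(B_{X_1}\cap B_{X_2})$.

Let $g(x)$ be the probability that the rule holds at $x$ for the Poisson process on $B_x$. By (\ref{nohubs}),
$$\PP(\mathcal E_1)=\EE g(X_1)+o(1),\qquad\PP(\mathcal E_1\cap\mathcal E_2)=\EE\,g(X_1)g(X_2)+o(1)=\PP(\mathcal E_1)^2+o(1).$$
By exchangeability, the variance of $\frac1N\sum_i{\bf1}_{\mathcal E_i}$ tends to zero. \myqed

\begin{thebibliography}{99}
\bibitem{ansuini} A. Ansuini, A. Laio, J. Macke, D. Zoccolan, Intrinsic dimension of data representations in deep neural networks, NeurIPS (2019).
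\bibitem{binnie} J. Binnie, P. D{\l}otko, J. Harvey, J. Malinowski, K. M. Yim, A survey of dimension estimation methods, arXiv:2507.13887.
\bibitem{bobkov} S. Bobkov, M. Madiman, The entropy per coordinate of a random vector is highly constrained under convexity conditions, IEEE Trans. Inform. Theory 57 (2011).
\bibitem{capelli} R. Capelli, Derivation of the sample-size scaling of TWO-NN intrinsic-dimension estimates from molecular dynamics trajectories, arXiv:2609.04914.
\bibitem{carbery} A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$, Math. Res. Lett. 8 (2001).
\bibitem{dembo} A. Dembo, I. Kontoyiannis, Source coding, large deviations, and approximate pattern matching, IEEE Trans. Inform. Theory 48 (2002).
\bibitem{eckmann} J.-P. Eckmann, D. Ruelle, Fundamental limitations for estimating dimensions and Lyapunov exponents in dynamical systems, Physica D 56 (1992).
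\bibitem{eldan} R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. 23 (2013).
\bibitem{twonn} E. Facco, M. d'Errico, A. Rodriguez, A. Laio, Estimating the intrinsic dimension of datasets by a minimal neighborhood information, Sci. Rep. 7 (2017).
\bibitem{gelbrich} M. Gelbrich, On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces, Math. Nachr. 147 (1990).
\bibitem{gromov} M. Gromov, V. Milman, A topological application of the isoperimetric inequality, Amer. J. Math. 105 (1983).
\bibitem{hadfield} T. Hadfield, Patnaik-Pearson intrinsic dimension for internal representations of neural networks, arXiv:2606.19268.
\bibitem{houle} M. Houle, Local intrinsic dimensionality I: an extreme-value-theoretic foundation for similarity applications, SISAP (2017).
\bibitem{klartag} B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, Ars Inveniendi Analytica (2023).
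\bibitem{levina} E. Levina, P. Bickel, Maximum likelihood estimation of intrinsic dimension, NIPS (2004).
\bibitem{lifshits} M. Lifshits, On the lower tail probabilities of some random series, Ann. Probab. 25 (1997).
\bibitem{ong} E.-J. Ong, O. Bobrowski, G. Reinert, P. Skraba, A universal nearest-neighbor estimator for intrinsic dimensionality, arXiv:2603.10493.
\bibitem{otto} F. Otto, C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, J. Funct. Anal. 173 (2000).
\bibitem{penrose} M. Penrose, J. Yukich, Limit theory for point processes in manifolds, Ann. Appl. Probab. 23 (2013).
\bibitem{prekopa} A. Pr\'ekopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973).
\bibitem{hubs} M. Radovanovi\'c, A. Nanopoulos, M. Ivanovi\'c, Hubs in space: popular nearest neighbors in high-dimensional data, J. Mach. Learn. Res. 11 (2010).
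\bibitem{schulte} R. Schulte, D. R\"ugamer, Rethinking intrinsic dimension estimation in neural representations, arXiv:2604.20276.
\bibitem{smith} L. A. Smith, Intrinsic limits on dimension calculations, Phys. Lett. A 133 (1988).
\end{thebibliography}

\end{document}
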